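\documentclass{amsart}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ee}{{\bf E}}

\begin{document}

\title{A Short Proof of the Reversion of the Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper derives Theodosopoulos' lower bound for the tail of a random
variable with exponential moments from one application of H\"older's
inequality. Under his standing assumption that the Legendre dual of the
cumulant is increasing and concave, it also gives a short proof that exactly one
choice of parameters maximizes the bound. Without concavity, uniqueness can
fail.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives new proofs of the two theorems of Theodosopoulos
\cite{theo}. The first (Theorem 2.1 there) complements the Chernoff bound
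\cite{chernoff} with a two-parameter family of lower bounds, some of which are
strictly positive. The second (Theorem 4.4 there) says that the family has a
unique best member. Both are formulated for a Legendre dual $\Xi$ that is
increasing and concave. We prove the first without concavity, at every level
above the mean that lies in the range of the derivative of the cumulant. We
prove the second with concavity, and we show that this assumption cannot be
dropped.

The argument in \cite{theo} adapts the proof of Cram\'er's theorem in
\cite{stroock}: it tilts the measure and estimates the mass on each side of a
window. Related bounds are due to Bagdasarov and Ostrovskii \cite{bagdasarov}
and to Ostrovsky and Sirota \cite{sirota}. The closest later result known to
us is the reverse Chernoff--Cram\'er bound of Zhang and Zhou \cite{zhang}. We
use instead the method of Paley and Zygmund \cite{paley} with general H\"older
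exponents, which Janson and Warnke \cite{janson} have applied to Laplace
transforms. That method is classical. Our observation is that it yields the
bound of \cite{theo} in one line, and in a stronger form.

The larger saving is in the second theorem. Its proof in \cite{theo} rests on
three lemmas about the shapes of several curves, and its last step contains a
sign error. We know of no other proof. Ours uses one lemma to show that a single
function has negative derivative at each of its zeros.

Section 2 proves the lower bound, Section 3 compares the proof with earlier
ones, and Section 4 solves the optimization problem. No result of the papers
above is used. All references to \cite{theo} are to the arXiv version of January
2005.

\section{The Lower Bound from H\"older's Inequality}

Let $X$ be a positive, nonconstant random variable on a probability space with
measure $\mu$. Put $g(\xi)\doteq\ee[e^{\xi X}]$, assume that
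$\xi^\ast\doteq\sup\{\xi: g(\xi)<\infty\}$ is positive, and let
$I_\mu(x)\doteq\sup_\xi\{\xi x-\log g(\xi)\}$. The function $g'/g$ increases
strictly and maps $[0,\xi^\ast)$ onto an interval $[\ee[X],y^\ast)$. Its
inverse is the Legendre dual $\Xi$, and $\Xi(x)$ attains the supremum in
$I_\mu(x)$.

Fix $y\in(\ee[X],y^\ast)$. Call $(\alpha,\delta)$ {\it feasible} if
$1<\alpha<\delta$ and $\alpha y<y^\ast$. For such a pair write
$$s\doteq\Xi(y),\qquad t\doteq\Xi(\alpha y),\qquad z\doteq(\delta-1)y,$$
so that $0<s<t<\xi^\ast$. The bound of \cite{theo} is
$$L(\alpha,\delta,y)\doteq
\left(1-e^{-I_\alpha(\delta y)}-e^{-I_\alpha(y)}\right)
\exp\left\{-I_\mu(\alpha y)-ty(\delta-\alpha)\right\},$$
where $I_\alpha(x)\doteq\sup_\theta\{\theta x-\log(g(t+\theta)/g(t))\}$.

In \cite{theo} it is tacitly assumed that $y^\ast=\infty$. When $y^\ast$ is
finite, our restrictions lose nothing: for $\alpha y\geq y^\ast$ the supremum in
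$I_\mu(\alpha y)$ is either not attained, so that $L$ is undefined, or attained
at $t=\xi^\ast$, so that $I_\alpha(\delta y)=0$ and $L\leq0$.

It is convenient to measure $X$ from $y$. Let
$$Z\doteq X-y,\qquad G(\xi)\doteq\ee[e^{\xi Z}],\qquad
h(\xi)\doteq G(\xi)-G(s).$$
Since $s$ is the only minimizer of $G$, we have $h(t)>0$. The substitution
$\xi=t+\theta$ gives $e^{-I_\alpha(x)}=e^{tx-I_\mu(x)}/g(t)$, and in particular
$e^{-I_\alpha(y)}=G(s)/G(t)$. The last factor of $L$ equals $G(t)e^{-tz}$.
Multiplying out, the definition of $L$ becomes
\begin{equation}
L(\alpha,\delta,y)=h(t)e^{-tz}-e^{-I_\mu(\delta y)},\qquad
e^{-I_\mu(\delta y)}=\inf_{u>t}G(u)e^{-uz}. \label{eq:L}
\end{equation}
The infimum may be restricted to $u>t$ because the convex function
$G(u)e^{-uz}=g(u)e^{-u\delta y}$ has negative derivative at $t$.

\begin{theorem}
\label{thm:bound}
For $\ee[X]<y<y^\ast$,
$$\mu(X\geq y)\ \geq\ \sup L(\alpha,\delta,y)\ >\ 0,$$
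where the supremum runs over the feasible pairs.
\end{theorem}

\begin{proof}
Let $p\doteq\mu(Z>0)$. We have $e^{tZ}-e^{sZ}\leq0$ when $Z\leq0$. Hence, for
every $u>t$, H\"older's inequality gives
\begin{equation}
\begin{split}
h(t)e^{-tz}\leq\ee\left[e^{t(Z-z)}{\bf 1}_{\{Z>0\}}\right]
&\leq\left(G(u)e^{-uz}\right)^{t/u}p^{1-t/u}\\
&\leq\max\left\{G(u)e^{-uz},\,p\right\}.
\end{split}
\label{eq:holder}
\end{equation}
By (\ref{eq:L}), $L\leq p$. If we fix $\alpha$ and $u\in(t,\xi^\ast)$ and let
$\delta\to\infty$, then
$e^{tz}L\geq h(t)-G(u)e^{-(u-t)z}\to h(t)>0$.
\end{proof}

\section{Comparison with Existing Proofs}

The proof in \cite{theo} changes measure, restricts to the window
$[y,\delta y]$, and applies a Chernoff bound on each side. To obtain positivity
it then derives integral formulas for the tilted rate function and
differentiates them in both parameters. The proof of
\cite[Theorem 4.1]{sirota} also splits an integral into three ranges. The proof
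above needs no change of measure, no window and no derivative of a rate
function. The parameter $\delta$ enters (\ref{eq:holder}) only as a scaling
factor.

Zhang and Zhou \cite[Lemma 1]{zhang} state their bound directly in terms of the
moment generating function. In our notation it reads
$$\mu(X\geq y)\geq G(t)e^{-tz}-G(s)e^{-tz}-G(u)e^{-uz},$$
with $0\leq s\leq t<u$ and $z>0$ arbitrary. Thus the expression in (\ref{eq:L})
already appears in their work, and their lemma implies the first inequality of
Theorem \ref{thm:bound}. It says nothing about positivity or about the best
parameters.

The bounds of \cite{theo} and \cite{zhang} both subtract a term for the mass
beyond $\delta y$. Because (\ref{eq:holder}) ends in a maximum rather than a
sum, that term is unnecessary whenever the bound has any content:
$$L(\alpha,\delta,y)>0\quad\Longrightarrow\quad
\mu(X>y)\geq L(\alpha,\delta,y)+e^{-I_\mu(\delta y)}.$$

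\section{The Optimization Problem}

The standing assumption of \cite{theo} is that
\begin{equation}
y^\ast=\infty\quad\mbox{and}\quad\Xi\mbox{ is concave on }[\ee[X],\infty).
\tag{C}
\end{equation}
With $\Lambda\doteq\log G$, it says that $\Lambda'$ is unbounded and
$\Lambda''$ is nondecreasing on $[0,\xi^\ast)$. It holds, for example, for gamma
variables.

From now on let $u\doteq\Xi(\delta y)$, so that $\Lambda'(u)=z$. The feasible
pairs correspond to $s<t<u<\xi^\ast$, and $L=h(t)e^{-tz}-G(u)e^{-uz}$. In the
coordinates $(t,z)$,
\begin{equation}
L_t=\left(h'(t)-zh(t)\right)e^{-tz},\qquad
L_z=uG(u)e^{-uz}-th(t)e^{-tz}. \label{eq:grad}
\end{equation}
So $L_t$ vanishes exactly on the curve $z=m(t)$, where $m\doteq h'/h$. The
whole curve is feasible, because $m>\Lambda'>0$ on $(s,\xi^\ast)$. With
$A\doteq G(s)/G(t)$ we have $m(t)=(\alpha-1)y/(1-A)$, so this is the curve
$$\delta=\delta^\ast(\alpha,y)\doteq\frac{\alpha-A}{1-A}$$
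of \cite{theo}. As there, put
$\hat L(\alpha,y)\doteq L(\alpha,\delta^\ast(\alpha,y),y)$.

The following lemma limits how quickly $h(\xi)e^{-\xi z}$ can fall after a
critical point. Its first step is a sign-change argument in the spirit of
Descartes' rule for Laplace transforms.

\begin{lemma}
\label{lem:decay}
Assume {\rm (C)}. Let $s<t<w<\xi^\ast$ and $z=m(t)$. If $c>0$ and
$m'(t)\geq-c$, then
$$h(w)e^{-wz}\geq h(t)e^{-tz}\,(t/w)^{ct(w-t)}.$$
\end{lemma}

\begin{proof}
On $[s,\xi^\ast)$ the function $h'=\Lambda'G$ is convex, being a product of
nonnegative increasing convex functions. Since $h(s)=h'(s)=0$, it follows that
$h(t)\leq(t-s)h'(t)/2$. Thus
\begin{equation}
2/z\leq t-s<t. \label{eq:two}
\end{equation}

Let $\eta\doteq2c/z$ and $f\doteq h'-(z-\eta)h$. As $h''/h=m'+m^2$,
$$f(s)=0,\qquad f(t)=\eta h(t),\qquad
f'(t)=\left(m'(t)+2c\right)h(t)\geq ch(t).$$
We claim that $f'>0$ on $[t,\xi^\ast)$. If not, then
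$f''=h''\cdot(h'''/h''-z+\eta)$ is negative somewhere beyond $t$. The function
$h''(\xi)=\ee[Z^2e^{\xi Z}]$ is positive and, by Cauchy--Schwarz, log-convex, so
$h'''/h''$ is nondecreasing. Hence $f''<0$ on all of $[s,t]$, and
(\ref{eq:two}) gives $f(t)>(t-s)f'(t)\geq\eta h(t)$, a contradiction.

The claim says that $h''/h'>z-\eta$ beyond $t$, so
$h'(t+\rho)\geq zh(t)e^{(z-\eta)\rho}$ for $0\leq\rho\leq r\doteq w-t$.
Integrating,
$$Q\doteq\frac{h(w)e^{-wz}}{h(t)e^{-tz}}\geq
e^{-zr}+\int_0^r e^{-\eta\rho}\,ze^{-z(r-\rho)}\,d\rho.$$
The right hand side is the mean of $e^{-\eta\rho}$ under the probability
measure on $[0,r]$ with distribution function $e^{-z(r-\rho)}$. The mean of
$\rho$ is $\int_0^r(1-e^{-z\rho})\,d\rho$, which is at most $r(1-e^{-zr/2})$
because the integrand is concave. By Jensen's inequality,
$$\log Q\geq-\eta r\left(1-e^{-zr/2}\right)
=-cr\int_0^r e^{-z\rho/2}\,d\rho\geq-crt\log(w/t).$$
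The last step uses $e^{z\rho/2}\geq1+\rho/t$, which follows from
(\ref{eq:two}).
\end{proof}

\begin{theorem}
\label{thm:unique}
Assume {\rm (C)} and let $y>\ee[X]$. Then $\hat L(\cdot,y)$ has a unique
maximizer $\alpha^\ast\in(1,\infty)$, and
$(\alpha^\ast,\delta^\ast(\alpha^\ast,y))$ is the unique maximizer of $L$ over
$1<\alpha<\delta$. Moreover, $\hat L(\cdot,y)$ has a smallest zero
$\hat\alpha>1$, it is positive on $(1,\hat\alpha)$, and
$\alpha^\ast\in(1,\hat\alpha)$.
\end{theorem}

\begin{proof}
As a function of $(t,u)$, $L$ is continuous on $s\leq t\leq u<\xi^\ast$. It is
negative when $t=s$ or $t=u$, and it is positive somewhere by Theorem
\ref{thm:bound}. Since $G(\xi)e^{-\xi z}$ decreases on $[s,u]$,
\begin{equation}
L\leq G(t)e^{-tz}\leq G(s)e^{-sz}\leq e^{-sz}, \label{eq:compact}
\end{equation}
which tends to $0$ as $u\uparrow\xi^\ast$. So $L$ attains its maximum, and only
at interior points. By (\ref{eq:grad}), every maximizer satisfies $z=m(t)$ and
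$R(t)=0$, where for $t\in(s,\xi^\ast)$ we define
$$R(t)\doteq\log\frac{th(t)e^{-tz}}{uG(u)e^{-uz}}
\qquad\mbox{with }z=m(t)=\Lambda'(u).$$
Using $du/dt=m'(t)/\Lambda''(u)$, we find
\begin{equation}
R'(t)=\frac1t+(w-t)\,m'(t),\qquad w\doteq u-\frac{1}{u\Lambda''(u)}.
\label{eq:Rprime}
\end{equation}

Suppose that $R(t)=0$, and let $\xi\doteq\max\{t,w\}<u$. Taylor's formula at
$u$ and the monotonicity of $\Lambda''$ give
$$\log\frac{G(\xi)e^{-\xi z}}{G(u)e^{-uz}}
\leq\frac{\Lambda''(u)(u-\xi)^2}{2}\leq\frac{u-\xi}{u}\leq\log\frac u\xi.$$
Therefore
$$\xi h(\xi)e^{-\xi z}<\xi G(\xi)e^{-\xi z}\leq uG(u)e^{-uz}=th(t)e^{-tz}.$$
This forces $\xi\neq t$, so $\xi=w>t$. It also shows that the conclusion of
Lemma \ref{lem:decay} fails for $c=1/(t(w-t))$. Hence $m'(t)<-c$, and
$R'(t)<0$ by (\ref{eq:Rprime}).

A function on an interval whose derivative is negative at every zero has at most
one zero, and is positive to the left of it. So $L$ has exactly one maximizer.
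As $\hat L$ is the restriction of $L$ to a curve through that point, $\hat L$
also has exactly one maximizer $\alpha^\ast$. Since $u>t$, the inequality
$R\geq0$ implies $\hat L>0$, so $\hat L>0$ on $(1,\alpha^\ast]$.

It remains to see that $\hat L$ has a zero. Since $m>\Lambda'\to\infty$, there
is a $t$ with $m'(t)\geq0$. There Lemma \ref{lem:decay}, with $u$ in place of
$w$ and $c\downarrow0$, gives $h(t)e^{-tz}\leq h(u)e^{-uz}<G(u)e^{-uz}$. That
is, $\hat L<0$.
\end{proof}

The number $\hat\alpha$ is the one so named in \cite{theo}, so Theorem
\ref{thm:unique} contains Theorem 4.4 of that paper. The proof given there
asserts, after its equation (4.9), that the curve $L_z=0$ has positive slope
where it meets the curve $L_t=0$. At such a point, however, (\ref{eq:grad}) gives
$L_{tz}=-h(t)e^{-tz}$ and $L_{zz}=-t(w-t)h(t)e^{-tz}$, so the slope is
$-1/(t(w-t))<0$. Both curves descend, and the sizes of their slopes have to be
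compared. Lemma \ref{lem:decay} makes that comparison.

In \cite{theo} the concavity of $\Xi$ is presented as a general fact. The
following example, which is not needed for the proofs above, shows that it has
to be treated as a hypothesis.

\begin{proposition}
There are a positive random variable $X$ with $y^\ast=\infty$ and a level
$y>\ee[X]$ for which $\hat L(\cdot,y)$ has more than one maximizer.
\end{proposition}

\begin{proof}
Let $X=\min\{E_1,M\}+E_2/M$, where $E_1,E_2$ are independent standard
exponential variables and $M$ is large. Then $\xi^\ast=M$ and $y^\ast=\infty$.
Maximizers of $L$ exist and lie on the curve $z=m(t)$, since that part of the
preceding proof did not use concavity. So it suffices to find two maximizers of
$L$.

Under the tilt by $e^{5X}$ the two summands remain independent. The variable
$M-\min\{E_1,M\}$ then has an atom at $0$ and a density at most $e^{-4v}$ on
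$v>0$, while $E_2/M$ is exponential with rate $M-5$. Adding variances,
$\Lambda''(5)\leq1/32+(M-5)^{-2}<1/25$. Hence
$$L_{zz}=t^2h(t)e^{-tz}+\left(1/\Lambda''(u)-u^2\right)G(u)e^{-uz}$$
is positive at $u=5$. No maximizer has $u=5$, whatever the value of $y$.

As $M\to\infty$, $g$ and $g'$ converge on $[0,1)$ to the corresponding
functions for $E_1$. At $y=2$ it follows that $s\to1/2$, that
$\Lambda'(1)\to\infty$, and, by Theorem \ref{thm:bound} for $E_1$, that
$\max L$ stays bounded away from $0$. By (\ref{eq:compact}), $z=\Lambda'(u)$
stays bounded at the maximizers. So we can fix $M$ such that all maximizers at
$y=2$ have $u<1$. For large $y$, on the other hand, $u>s>5$.

When $y$ ranges over a compact subinterval of $[2,\infty)$, both $s$ and
$\max L$ are bounded away from $0$, so (\ref{eq:compact}) confines the
maximizers to a compact set. By continuity of $L$, their limits are maximizers.
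If the maximizer were unique for every $y\geq2$, its coordinate $u$ would
therefore be continuous in $y$ and would take the value $5$. This is a
contradiction.
\end{proof}

\section{Conclusions and Further Questions}

The reversion of the Chernoff bound is a consequence of H\"older's inequality,
and its positivity comes from the fact that $G$ has a unique minimizer. Under
(C), its best parameters are determined by the only zero of $R$. Since $R$
changes sign there, they can be computed by bisection.

Concavity entered only twice: in (\ref{eq:two}) and in the Taylor estimate at
$u$. It would be interesting to know which weaker conditions on $\Lambda''$
still force uniqueness.

\end{document}
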